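# CERTIFYING EVERY STOP FROM ONE CALIBRATION POOL: THE OPTIMAL PRICE OF REUSE IN CLOSED-LOOP BATTERY TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A battery campaign that stops tests early must limit how often it discards a good cell. Anonymous (2026) controls this rate for every decision by giving each tested cell a private calibration block. With a shared pool, their guarantee for the weighted rule covers only the first stop and carries a coupling factor. We remove the private blocks. One counter, which tracks how far the pool is from changing its earlier answers, gives level-α control for every decision on a shared pool. The guarantee holds at every pool size, under any acquisition with a known selection law, and conditionally on the campaign's history. When the acquisition has an exploration floor ℓ, a single random handicap replaces the counter and one pool certifies unlimited stops. We then determine the optimal price. Granting S safe stops with probability 1−δ, for small δ, takes order ln(1/δ) + min{S, ln(1/ℓ)} calibration cells. Our upper and lower bounds also match in the level, the safety margin and the weight bound.

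## 1 INTRODUCTION

Calibration cells are expensive, because each occupies a test channel until its outcome is known. A laboratory therefore wants to use each of them many times. In a closed loop this is hazardous: a stop reveals something about the calibration pool, and the optimizer can use it to choose the next design.

Anonymous (2026), henceforth VbD, makes conformal weights exactly known by drawing calibration cells from a pre-registered stream hidden from the optimizer. Its main theorem bounds the false-stop rate of every loaded cell by α, provided that no two cells share a record. A campaign of N cells thus needs N blocks. For the weighted rule on a shared pool, VbD certifies the first stop up to a coupling factor and leaves later stops open.

Sharing a pool raises three difficulties. *(C1) Every answer leaks.* Stops and continuations both change the conditional law of the pool. *(C2) The error rate is a ratio.* The acquisition controls the probability that a cell is good, so an additive error term, however small, can dominate the false-stop rate. *(C3) Abstention is always valid.* A saving in calibration counts only if the rule still stops cells.

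**Contributions. (i) Exact control with sharing.** Theorem 1 certifies all decisions with no coupling factor and allows the forecaster to be retrained. VbD's main theorem is the case of one pool per cell. **(ii) Unlimited reuse.** Under an exploration floor, stops no longer use up the pool (Theorem 2). With a frozen forecaster, a number of records independent of N gives near-oracle power (Theorem 4). **(iii) The optimal price.** Theorem 3 shows that no procedure beats the better of our two rules by more than an absolute constant. Proposition 1 shows that some safeguard is necessary.

## 2 PROBLEM SETTING

**Notation.** There are M arms. A cell z = (a, v) consists of an arm a and a record v ∼ Q_a. We write G(z) = 1 if the cell meets a fixed life specification (it is *good*) and G(z) = 0 otherwise. The calibration stream **Z** = (Z₁, Z₂, …) is i.i.d. with law μ = π_cal ⊗ Q, where π_cal is known and has full support. Its indices are divided in advance into disjoint *pools*.

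When it loads slot n, the campaign fixes a *plan*:

- an acquisition pmf π_n and a pool;
- for each look j ≤ J, a score s_{n,j} computable from a cell's arm and its trajectory up to that look;
- for each look, a finite set I_{n,j} of indices in the pool and a spend α_{n,j} ≥ 0.

Low scores suggest a short life. The index sets may grow during the campaign, as in VbD's ε-stream, and tests may overlap on any number of channels.

The history H_n lists, in order, all earlier loads (with their plans and cells), requests and answers, followed by slot n's plan. Let X_n be the loaded cell, and put

$$w_n(z)=\frac{\pi_n(a)}{\pi_{\rm cal}(a)},\qquad W_n=\max_z w_n(z),\qquad g_n=\sum_a\pi_n(a)\,Q_a(\text{good}).$$

**The decision problem.** At any look the campaign may *request* a stop. A *certifier*, which alone reads **Z**, grants or refuses the request. We require, for every slot n,

$$\Pr[\text{slot } n \text{ is stopped}\mid G(X_n)=1]\le\alpha. \tag{1}$$

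VbD's rule makes a request at every eligible look. We allow any request policy.

## 3 METHOD

We keep VbD's statistic and add one of two safeguards.

### 3.1 THE MARGIN OF A DECISION

Drop the subscripts and consider a request for cell X with spend β. The good-only weighted p-value (Tibshirani et al., 2019; VbD) is

$$p=\frac{w(X)+\sum_{i\in I}w(Z_i)G(Z_i)\mathbf 1\{s(Z_i)\le s(X)\}}{T},\qquad T=w(X)+\sum_{i\in I}w(Z_i)G(Z_i). \tag{2}$$

The request's *margin* is

$$x=(\beta-p)\,T/W. \tag{3}$$

Thus p ≤ β exactly when x ≥ 0. Each record contributes a term in [β−1, β] to x, so **replacing one record changes x by at most 1**.

### 3.2 THE COUNTER RULE

> **Algorithm 1.** Give each pool a counter C = ∞, hidden from the campaign.
>
> *When a cell is loaded,* mark it *licensed* if its pool has C > 1. The mark is also hidden.
>
> *At a request with margin x,* set σ = 1 (grant) if the cell is licensed and x ≥ 0. Otherwise set σ = 0 (refuse). Then update C ← min{C − σ, |x|}.

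Each stop costs one unit, and a close decision lowers the counter to its distance from the threshold.

### 3.3 THE HANDICAP RULE

This rule uses one pool and parameters ℓ ∈ (0,1] and ρ > 1. Before the campaign, draw an independent hidden integer ξ ≥ 0 with

$$\Pr[\xi\le i]=\min\{1,\ell\rho^{\,i+1}\},\qquad i=0,1,\dots$$

Grant a request if its margin and the margins of all earlier requests are at least ξ. The handicap never exceeds ln(1/ℓ)/ln ρ, however long the campaign runs.

### 3.4 THE SCREEN

A close decision can disable a pool under either rule. The campaign should therefore request only stops that it expects to pass comfortably. We call its request policy the *screen*. The screen may be a heuristic, or VbD's audit-only rule on historical data. It affects power and has no effect on validity.

## 4 THEORY

Proofs are in Appendix A.

**Assumption 1 (Firewall and replicate sampling).** *The campaign is a function of the answers it receives and of a random element ω independent of **Z** and of the certifier's randomness. For every fixed answer sequence, the run receiving those answers has X_n | H_n ∼ π_n ⊗ Q.*

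Here ω contains the campaign's cells, its coins and any historical data. VbD's i.i.d. replicates, firewall and fixed calibration occupancy supply this assumption. Remark 1 in the appendix covers its finite supplies and additional gates.

**Theorem 1 (Exact control, all decisions, shared pools).** *Under Assumption 1, run the counter rule with Σ_j α_{n,j} ≤ α. For every loaded slot n,*

$$\Pr[\text{slot } n\text{ is stopped},\ G(X_n)=1\mid H_n]\le\alpha\,g_n\quad\text{almost surely}.$$

*In particular, (1) holds.*

If every slot has its own pool, its counter is ∞ at load time and the cell is licensed. Theorem 1 then gives VbD's Theorem 1. In general, scores, spends and the choice of pool may all depend on the history. For example, the campaign may open a fresh pool after a refusal.

**Assumption 2 (Floor ℓ).** *Slot n is loaded whatever the answers are. There is a constant ḡ_n, possibly unknown, such that ℓḡ_n ≤ g_n ≤ ḡ_n for every history.*

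Each of the following gives the required inequalities:

- π_n(a) ≥ λ/M for all arms, with ℓ = λ/M and ḡ_n = max_a Q_a(good). This is VbD's acquisition when no arm is exhausted.
- λ ≤ w_n ≤ W̄, with ℓ = λ/W̄ and ḡ_n = W̄ μ(good).
- Q_a(good) ≥ ℓ for all arms, with ḡ_n = 1.

**Theorem 2 (Unlimited reuse under a floor).** *Under Assumption 1, run the handicap rule with Σ_j α_{n,j} ≤ α/ρ. Then (1) holds for every slot satisfying Assumption 2, at every pool size.*

**Proof idea.** Weighted conformal validity follows from swapping the tested cell with one calibration record. Under reuse, that swap could change the history. The counter licenses a cell only when no single replacement can do so. The handicap instead limits how much a replacement changes the probability of the history, and the floor absorbs the remaining error.

**The price.** Now consider a single look. Let u_n be the *population p-value* of X_n: the probability that a fresh cell from π_n ⊗ Q, conditioned to be good, scores at most s_n(X_n). With infinite calibration, VbD's rule would compare u_n with α.

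Fix α ∈ (0, 1/4], γ ∈ (0, 1/2], δ ∈ (0, 1/4], ℓ ∈ [0,1], B ≥ 8 and an integer S ≥ 1. Call a campaign, together with its cell laws, *regular* if the run in which everything is granted makes at most S requests, each satisfying

$$u_n\le(1-\gamma)\alpha,\qquad W_n/g_n\le B.$$

A certifier with m records may be any randomized procedure. It may use the records and everything the laboratory has observed, which excludes the outcomes of stopped and still-running cells. Let m* be the least m for which some certifier is both:

- **valid:** (1) holds for all cell laws and all campaigns satisfying Assumptions 1 and 2 (only Assumption 1 if ℓ = 0), whether regular or not;
- **powerful:** in every regular campaign, it grants all requests with probability at least 1−δ.

**Theorem 3 (The optimal price of reuse).** *With ln(1/0) = ∞,*

$$m^*\le\left\lceil\frac{35B}{\alpha\gamma^2}\Big(\ln\frac S\delta+\min\Big\{\gamma S,\ \ln\frac1\ell\Big\}\Big)\right\rceil, \tag{4}$$

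*and the counter rule or the handicap rule achieves this bound. Conversely,*

$$m^*\ge\frac{B}{64\alpha\gamma^2}\max\left\{\ln\frac{\gamma^2}{64\delta},\ \ \min\Big\{\frac{\gamma S}{8},\ \ln\frac\gamma\ell\Big\}-2\right\}. \tag{5}$$

*Hence, for δ ≤ min{1/S, (γ/8)⁴} and up to absolute constants,*

$$m^*\asymp\frac{B}{\alpha\gamma^2}\Big(\ln\frac1\delta+\min\Big\{\gamma S,\ \ln\frac1\ell\Big\}\Big). \tag{6}$$

The first term in (6) is the cost of one decision, and the second is the entire cost of reuse. The first bound in (5) uses only the answer at slot 1. It therefore applies to the block size in VbD's construction, which pays it N times.

**Table 1:** Guarantees and prices in the regime of (6), in units of B/(αγ²) and up to constants. N counts loaded cells and S ≤ N counts stops.

| Mode | Decisions covered | Floor needed | Calibration cells |
|---|---|---|---|
| Private blocks (VbD, Thm. 1) | all | no | N ln(1/δ) |
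| Shared pool (VbD, Thm. 2) | first stop, with a coupling factor | no | no all-decision guarantee |
| Counter (Thm. 1) | all | no | ln(1/δ) + γS |
| Handicap (Thm. 2) | all | yes | ln(1/δ) + ln(1/ℓ) |
| Lower bound (Thm. 3) | all | any ℓ ≥ 0 | ln(1/δ) + min{γS, ln(1/ℓ)} |

Theorem 3 measures power on safe requests. The next result supplies a screen that produces them under every acquisition.

**Theorem 4 (Near-oracle power at any horizon).** *Use one look and a frozen score. Fix g₀ ∈ (0,1] and set B = 1/(g₀ min_a π_cal(a)). Draw two independent samples of m records from μ, one for the screen and one for the certifier. Request a stop when the screen's sample gives*

$$p\le(1-3\gamma/4)\alpha\qquad\text{and}\qquad \frac1m\sum_i w_n(Z_i)G(Z_i)\ge g_0/2 .$$

*Certify with the counter rule at spend α, setting R = γS, or with the handicap rule at spend α/ρ = (1−γ/8)α, setting R = ln(1/ℓ). Theorem 1 or Theorem 2, respectively, applies at every m. Moreover, there is an absolute constant c such that, if*

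$$m\ge\frac{cB}{\alpha\gamma^2}\Big(\ln\frac{M}{\gamma\delta}+R\Big),$$

*then with probability at least 1−δ every cell with g_n ≥ g₀ and u_n ≤ (1−γ)α is stopped. For the counter rule this holds until S stops have been made. For the handicap rule it holds forever.*

With a λ-uniform floor, O(B ln(M/(λγδ))/(αγ²)) calibration cells therefore serve a campaign of any length.

**Why a safeguard is needed.** VbD conjectures that unrestricted reuse has false-stop rate at most α + Δ, with Δ controlled by the information in the stop record. Without a floor, this fails for Shannon information.

**Proposition 1 (Unrestricted reuse can fail completely).** *Let 0 < α < 1, m ≥ 1/α − 1 and 0 < τ < 1. Consider the rule that stops whenever p ≤ α on one shared pool of m records. There is a two-arm campaign satisfying Assumption 1 in which slot 2 has false-stop rate at least 1−τ, although the preceding stop record is one bit of entropy at most τ.*

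## 5 A WORKED EXAMPLE

Take α = 0.1, M = 61 and λ = 0.2, the constants of VbD's ISU-ILCC replay, and suppose no arm is exhausted. Call T/W the effective pool size. A cell that scores below every good record has margin at least βT/W − 1.

A private block needs effective size 10 to stop such a cell when its weight is maximal. A total effective size of 180 therefore serves 18 loaded cells. On one shared pool of effective size at least 180, the counter rule grants at least 17 successive requests of this kind, however many cells are loaded between them.

For the handicap rule, take ρ = 2 and ℓ = 1/305. Then ξ ≤ 8, and the margin is at least 0.05 × 180 − 1 = 8. The same pool grants an unlimited sequence of such requests at false-stop rate at most 0.1.

## 6 RELATED WORK

**Conformal inference under feedback.** The stream design and the false-stop criterion are VbD's, and the weighted p-value comes from Tibshirani et al. (2019). Our swap lemma adapts the random-index argument of Barber et al. (2023). Prinster et al. (2024) obtain exact inference under general feedback by weighting permutations, with factorially many terms in general. Jin & Ren (2024), Sale & Ramdas (2025) and Zheng & Jin (2026) calibrate on swaps or permutations that preserve selection decisions. The counter follows that principle. It certifies with one number that all swaps preserve the history, and we prove that its calibration cost is optimal. Yang et al. (2026) use fresh folds under recursive selection and bound the rank loss from reuse.

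**Stability and holdout reuse.** Acting only at a distance from instability is an idea from differential privacy (Dwork & Lei, 2009; Thakurta & Smith, 2013). The handicap is a one-sided version of the sparse-vector threshold (Dwork & Roth, 2014). Pass/fail holdouts are known to support exponentially many queries when unexpected answers are rare (Dwork et al., 2015; Nakkiran & Błasiok, 2018). Stability also yields inference at corrected levels (Zrnic & Jordan, 2023; Hegazy et al., 2025; Cho & Awan, 2026). An additive failure probability does not control the ratio (1), and Theorem 3 shows that this matters: without a floor, the cost of (1) is linear in S.

**Calibration cost.** Wu & Rus (2026) compute the cost of certifying one frozen stopping policy. The first term of (6) is a classical testing cost of that kind, and our contribution is the second. The screen in Theorem 4 uses standard uniform convergence over shifts, as in Duchi (2025).

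## 7 LIMITATIONS AND CONCLUSION

**Limitations.** We report no experiments. The pool in Section 5 is larger than those in VbD's replays, so we do not overturn its finding that certificates cost more than they save on those corpora. The power results assume enough replicates and a pool that is complete before requests begin. Assumption 2 can fail if arms run out or if the number of loaded slots depends on stops, although Theorem 1 still applies. For fixed δ, our lower bound does not recover the ln S term in (4). The constants are not optimized, and we leave open the behavior of the unmodified shared-pool rule under a floor.

**Conclusion.** Exact false-stop control for every decision does not require private calibration. Without an exploration floor, each further stop costs order B/(αγ) records. With a floor ℓ, the total cost of reuse is capped at order B ln(1/ℓ)/(αγ²).

## REFERENCES

Anonymous. Validity by design: The price of safe early stopping in closed-loop battery testing. Submitted to ICLR 2027, 2026.

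R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Conformal prediction beyond exchangeability. *Annals of Statistics*, 51(2):816–845, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. H. Cho and J. Awan. Beyond data splitting: Full-data conformal prediction by differential privacy. arXiv:2603.07522, 2026.

J. C. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

M. Hegazy, L. Aolaritei, M. I. Jordan, and A. Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

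Y. Jin and Z. Ren. Confidence on the focal: Conformal prediction with selection-conditional coverage. arXiv:2403.03868, 2024.

P. Nakkiran and J. Błasiok. The generic holdout: Preventing false-discoveries in adaptive data science. arXiv:1809.05596, 2018.

D. Prinster, S. Stanton, A. Liu, and S. Saria. Conformal validity guarantees exist for any data distribution (and how to find them). In *ICML*, 2024.

Y. Sale and A. Ramdas. Online selective conformal prediction: Errors and solutions. arXiv:2503.16809, 2025.

A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. In *NeurIPS*, 2019.

Y. Wu and V. Rus. Safe but not certified: The calibration cost of a risk-controlled stopping policy. arXiv:2612.26192, 2026.

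Y. Yang, Z. Liu, T. Wang, and D. Li. Sequential conformal calibration under recursive selection. arXiv:2610.12937, 2026.

M. Zheng and Y. Jin. Online selective conformal prediction with asymmetric rules: A permutation test approach. arXiv:2602.10018, 2026.

T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. *Annals of Statistics*, 51(4), 2023.

## A PROOFS

**Setup.** Two streams are *I-neighbors* if they agree except possibly at one index of I. We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2) in the following form. If V_i ≤ 1 are independent and Σ E V_i² ≤ v, then for t > 0,

$$\Pr\Big[\sum_i(V_i-\mathbb EV_i)\ge t\Big]\le\exp\Big(-\frac{t^2}{2(v+t/3)}\Big).$$

**Lemma 1 (Swap inequality).** *Fix π, s, a finite set I and β ∈ [0,1]. Let X ∼ π ⊗ Q be independent of **Z**, and put g = E G(X). Let φ, ψ be bounded nonnegative functions with φ(**Z**′) ≤ ψ(**Z**) for all I-neighbors **Z**, **Z**′. Then*

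$$\mathbb E\big[G(X)\mathbf 1\{p\le\beta\}\varphi(\mathbf Z)\big]\le\beta g\,\mathbb E\psi(\mathbf Z).$$

*Proof.* Draw Z₀ ∼ μ independently. For i ∈ I ∪ {0}, with sums over the same set, put

$$v_i=w(Z_i)G(Z_i),\qquad V=\sum_k v_k,\qquad d_i=\mathbf 1\Big\{\sum_k v_k\mathbf 1\{s(Z_k)\le s(Z_i)\}\le\beta V\Big\}.$$

We have Σ v_i d_i ≤ βV. Indeed, if any d_i equals 1, the defining inequality of the highest-scoring such index bounds the sum.

The law of X has density w with respect to μ. When X = Z₀ and v₀ > 0, the indicator 1{p ≤ β} equals d₀. With the convention 0/0 = 0, the left side is therefore

$$\mathbb E[v_0d_0\varphi(\mathbf Z)]=\sum_i\mathbb E\Big[\frac{v_0v_i}{V}\,d_0\,\varphi(\mathbf Z)\Big].$$

In the i-th term, exchange Z₀ and Z_i. This preserves the joint law and v₀v_i/V. It turns d₀ into d_i and **Z** into an I-neighbor. The sum is thus at most

$$\mathbb E\Big[v_0\,\psi(\mathbf Z)\sum_i\frac{v_id_i}{V}\Big]\le\beta\,\mathbb E[v_0\psi(\mathbf Z)]=\beta g\,\mathbb E\psi(\mathbf Z).\qquad\square$$

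The functions φ and ψ need not be symmetric in the records. This is why growing pools are allowed.

**Lemma 2 (A counter above 1 certifies the history).** *Fix a finite ordered list of loads and requests. Suppose that Algorithm 1, run on this list with stream **Z**, leaves some pool's counter above 1. Then replacing any one record of that pool changes none of the answers.*

*Proof.* Other pools are unaffected. Number the requests to this pool 1, …, t. Let x_k, σ_k and C_k be the margin, the answer and the updated counter at request k, with C₀ = ∞. The cell making request k was loaded when the counter was C_{κ(k)}, for some κ(k) < k fixed by the list. Primes denote values after the replacement.

The counter is nonincreasing and C_t > 1. Hence under **Z** every cell of this pool is licensed, and |x_k| > 1 for all k. Since |x′_k − x_k| ≤ 1, each margin keeps its sign.

We show by induction that σ′_k = σ_k and C′_k ≥ C_k − 1.

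- If σ_k = 0, then x_k < 0. So x′_k < 0 and σ′_k = 0.
- If σ_k = 1, then x′_k > 0 and C_{κ(k)} ≥ C_{k−1} ≥ C_k + 1 > 2. By induction C′_{κ(k)} > 1, so the cell is still licensed and σ′_k = 1.

In both cases C′_k = min{C′_{k−1} − σ_k, |x′_k|} ≥ C_k − 1. □

**Proof of Theorem 1.** For a finite answer string σ, let L_σ be the event that the campaign, fed these answers, loads slot n after exactly |σ| requests. On L_σ, let H^σ and X^σ be its history and its cell. These depend only on ω, and X^σ has conditional law π_n ⊗ Q given H^σ.

For a history h, let ψ_h(**Z**) indicate that Algorithm 1, run on the loads and requests in h, returns the answers in h. Let φ_h(**Z**) indicate that this happens and that the counter of slot n's pool ends above 1. By Lemma 2, the pair (φ_h, ψ_h) satisfies the hypothesis of Lemma 1 for every I_{n,j}.

By induction over requests, the actual campaign loads slot n after receiving exactly σ if and only if L_σ occurs and ψ_{H^σ}(**Z**) = 1. These events partition the event that slot n is loaded. A stop also requires a license and p_{n,j} ≤ α_{n,j} for some j.

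Let f ≥ 0 be any bounded function of the history, taken to be zero if the slot is not loaded. Applying Lemma 1 conditionally on H^σ gives

$$
\begin{aligned}
\mathbb E\big[f(H_n)G(X_n)\mathbf 1\{\text{stop}\}\big]
&\le\sum_\sigma\sum_j\mathbb E\big[\mathbf 1_{L_\sigma}f(H^\sigma)G(X^\sigma)\mathbf 1\{p^\sigma_{n,j}\le\alpha^\sigma_{n,j}\}\varphi_{H^\sigma}(\mathbf Z)\big]\\
&\le\alpha\sum_\sigma\mathbb E\big[\mathbf 1_{L_\sigma}f(H^\sigma)\,g_n^\sigma\,\psi_{H^\sigma}(\mathbf Z)\big]\\
&=\alpha\,\mathbb E[f(H_n)g_n].
\end{aligned}
$$

This is the conditional bound. The same partition gives Pr[G(X_n) = 1 | H_n] = g_n, and (1) follows. □

**Remark 1 (VbD's other gates).** Gates that do not read **Z** are part of the screen. Arms outside the support of π_cal may be allowed if their cells are never requested. Lemma 1 then holds for the remaining cells, with E v₀ ≤ g.

VbD's cold-start and supply gates read **Z**. Each has the form y ≥ 1, for an integer y that changes by at most 1 under a replacement.

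- For the cold start, y is the number of good records minus 4.
- For supply, y is one plus the minimum, over arms, of the pool's reserve minus its demand up to the last index read.

As in VbD's block mode, an unsupplied index occupies its channel for the usual time. For the proof only, it receives an independent value from its arm's law.

Let y be the smaller of the two quantities. Require y ≥ 1 for a grant, and update C ← min{C − σ, |x|, y}. In Lemma 2, C_t > 1 forces every y_k ≥ 2, so every y′_k ≥ 1 and the induction is unchanged. If y ≤ 0, the request is refused and the pool licenses no more cells, so unsupplied values are never needed. Theorem 1 therefore covers VbD's gated rule.

**Proof of Theorem 2.** Put Φ(y) = Pr[ξ ≤ y], with Φ(∞) = 1. For y ≥ 0 we have Φ(y+1) ≤ ρΦ(y). For y < 0 we have Φ(y+1) ≤ Φ(0) ≤ ρℓ. Hence

$$\Phi(y+1)\le\rho\max\{\Phi(y),\ell\}\le\rho\big[\Phi(y)+\ell(1-\Phi(y))\big]. \tag{7}$$

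Mark with a superscript + the run that uses the same ω and has every request granted. This run is independent of (**Z**, ξ). Let Y be the smallest margin among its requests before load n, with Y = ∞ if there are none. Given H_n^+, the variable Y is a function of **Z** that changes by at most 1 under a replacement.

If ξ ≤ Y, the actual run agrees with the + run through load n. If ξ > Y, a request has already been refused, so slot n cannot be stopped. Since ξ ≥ 0, a stop also requires p_{n,j} ≤ α_{n,j} for some j.

Integrate out ξ and condition on H_n^+. Apply Lemma 1 at each look with φ = Φ(Y) and ψ = Φ(Y+1), and then use (7):

$$\Pr[\text{stop},\,G(X_n)=1]\le\frac\alpha\rho\,\mathbb E\big[g_n^+\Phi(Y+1)\big]\le\alpha\,\mathbb E\Big[g_n^+\big(\Phi(Y)+\ell(1-\Phi(Y))\big)\Big].$$

On {ξ ≤ Y} we have g_n = g_n^+. On {ξ > Y}, Assumption 2 gives g_n ≥ ℓḡ_n ≥ ℓg_n^+. The last expectation is therefore at most E g_n = Pr[G(X_n) = 1]. □

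**Lemma 3 (Large margins are granted).** *If the first S requests all have margin at least S, the counter rule grants them. The handicap rule grants every request as long as all margins so far are at least ln(1/ℓ)/ln ρ.*

*Proof.* For the counter, induction gives C_k ≥ S − k + 1 for 1 ≤ k ≤ S. So C_k > 1 for all k < S, and each requesting cell is licensed. For the handicap, ξ ≤ ln(1/ℓ)/ln ρ surely. □

**Proof of Theorem 3: upper bound.** Let m be the right side of (4), and let every request read all m records. If γS ≤ ln(1/ℓ), use the counter rule with spend β = α. Otherwise use the handicap rule with ρ = 1/(1−γ/2) and spend β = α/ρ. Validity follows from Theorems 1 and 2.

Take a regular campaign and condition on ω. This fixes the requests of the run in which everything is granted. For one such request, write u for its population p-value and r = g/W ≥ 1/B. Its margin is at least −1 + Σ_i Y_i, where

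$$Y_i=\frac{w(Z_i)G(Z_i)}{W}\big(\beta-\mathbf 1\{s(Z_i)\le s(X)\}\big).$$

These variables are i.i.d., with −Y_i ≤ 1 and

$$\mathbb EY_i=r(\beta-u)\ge r\alpha\gamma/2,\qquad \mathbb EY_i^2\le r\big[\beta^2+(1-2\beta)u\big]\le r\alpha .$$

Apply Bernstein's inequality with t = mrαγ/4. The margin is at least mαγ/(4B) − 1, except with probability at most

$$\exp\Big(-\frac{mr\alpha\gamma^2}{32(1+\gamma/12)}\Big)\le\exp\Big(-\frac{m\alpha\gamma^2}{35B}\Big)\le\frac\delta S .$$

By a union bound, all margins in that run exceed this level with probability at least 1−δ. In the counter case the level is at least S. In the handicap case it is at least 2 ln(1/ℓ)/γ ≥ ln(1/ℓ)/ln ρ. By Lemma 3 and induction over requests, the actual run coincides with the run in which everything is granted. □

**Proof of Theorem 3: lower bound.** *Two cell laws.* Take arms 0 and 1, with π_cal uniform. A cell's early trajectory reveals only whether it is *flagged*, and its outcome reveals only G. Flagged cells have score 0 and the others have score 1. Arm 0 cells are unflagged and bad. Arm 1 cells are flagged with probability 1/2.

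Put g = 1/B, u = (1−γ)α and θ = (1+γ)α. Under both laws μ and μ′, unflagged good cells have mass g(1−u). Flagged good cells have mass

$$q=gu\ \text{ under }\mu,\qquad q'=\theta g'\ \text{ under }\mu',\qquad\text{where } g'=\frac{g(1-u)}{1-\theta}.$$

The total good masses are g and g′. Flagged cells have total mass 1/4 under both laws. Also,

$$\frac{\alpha g}{2}\le q\le q'\le\frac18,\qquad q'\ge\alpha g,\qquad q'-q=\frac{g(\theta-u)}{1-\theta}\le4\gamma\alpha g .$$

Only the masses of flagged good and flagged bad cells differ between the laws. Therefore

$$\mathrm{KL}(\mu\|\mu')\le\chi^2(\mu\|\mu')\le\frac{2(q'-q)^2}{q'}\le\frac{32\alpha\gamma^2}{B},\qquad \chi^2(\mu'\|\mu)\le\frac{64\alpha\gamma^2}{B}. \tag{8}$$

*The campaign.* Load S slots one after another and request every flagged cell. Use π_n = π_cal until the first refusal, and π_n(1) = ℓ/2 afterwards. Assumption 2 holds under both laws. Under μ the campaign is regular, with W_n = 1 at every request of the run in which everything is granted.

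*What validity forces.* Let E_n be the event of no refusal in the first n slots, and let f_n be its probability under μ′. Let d_n be the probability under μ′ that E_{n−1} occurs and slot n is stopped. Then f₀ = 1 and f_n = ¾f_{n−1} + d_n.

Given everything the certifier has seen, a newly flagged cell is good with probability 4θg′. Validity at slot n thus gives

$$4\theta g'd_n\le\alpha g'\big[f_{n-1}+\ell(1-f_{n-1})\big].$$

For n = 1 this yields 1 − f₁ ≥ γ/(4(1+γ)) ≥ γ/8. For general n it yields

$$f_n\le\Big(1-\frac{\gamma}{4(1+\gamma)}\Big)f_{n-1}+\frac{\ell}{4(1+\gamma)},\qquad\text{so}\qquad f_S\le e^{-\gamma S/8}+\frac\ell\gamma. \tag{9}$$

*Change of measure.* Before the first refusal, the laboratory never sees the outcome of a flagged campaign cell. All its other campaign observations have the same conditional law under μ and μ′. Hence the probability of E_n given the m records is the same function F_n under both laws. Power requires E_μ F₁ ≥ E_μ F_S ≥ 1−δ ≥ 3/4.

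By Cauchy–Schwarz and (8),

$$\Big(\frac\gamma8\Big)^2\le\big(\mathbb E_{\mu'}[1-F_1]\big)^2\le\delta\,\big(1+\chi^2(\mu'\|\mu)\big)^m\le\delta\,e^{64m\alpha\gamma^2/B}.$$

This is the first bound in (5).

Next let L = min{γS/8, ln(γ/ℓ)}, so that f_S ≤ 2e^{−L} by (9). Apply the data-processing inequality to a coin with bias F_S:

$$\frac{32m\alpha\gamma^2}{B}\ge m\,\mathrm{KL}(\mu\|\mu')\ge\frac34\ln\frac1{f_S}-\ln2\ge\frac34(L-2).$$

This implies the second bound in (5), which is trivial when L ≤ 2.

*Matching.* Suppose δ ≤ min{1/S, (γ/8)⁴}, and put R = min{γS, ln(1/ℓ)}. In (4), ln(S/δ) ≤ 2 ln(1/δ). The two terms of the maximum in (5) are at least ½ ln(1/δ) and R/8 − ¼ ln(1/δ), respectively. Their average is at least (ln(1/δ) + R)/16, which proves (6). □

**Lemma 4 (Relative uniform deviation).** *Let Û be the empirical distribution function of m independent uniform variables on [0,1]. Let η, ν ∈ (0,1] satisfy L := ηνm ≥ 1. With probability at least 1 − (6/η)e^{−3L/8},*

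$$|\hat U(x)-x|\le\eta x+3\nu\quad\text{for all }x\in[0,1].$$

*Proof.* At x = kν ≤ 1, apply Bernstein's inequality to both tails with t = m(ηx + ν) and v = mx ≤ t/η. The deviation exceeds ηx + ν with probability at most

$$2e^{-3\eta t/8}=2e^{-3L(1+\eta k)/8}.$$

Summing over k ≥ 1 gives at most 16e^{−3L/8}/(3ηL) ≤ (6/η)e^{−3L/8}. The deviation is zero at 0 and 1. Between grid points, monotonicity adds at most 2ν. □

**Proof of Theorem 4.** The screen's sample is part of ω, so Theorems 1 and 2 apply. For power, put

$$\eta=\gamma/24,\qquad \zeta=\eta\alpha g_0/3,\qquad \pi_{\min}=\min_a\pi_{\rm cal}(a),\qquad \nu=\zeta\pi_{\min}/3=\eta\alpha/(9B).$$

Let F_a(t) = μ(arm a, good, s ≤ t) for t ≤ ∞, and let F̂_a be its empirical version in either sample. Apply Lemma 4 through the quantile transform, with a union bound over arms and the two samples. With probability at least 1−δ, both samples satisfy |F̂_a − F_a| ≤ ηF_a + 3ν everywhere, provided that

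$$\eta\nu m\ge\tfrac83\ln\frac{12M}{\eta\delta}.$$

This holds for a large enough absolute constant c. We work on this event.

For any pmf π, put F = Σ_a w(a)F_a and F̂ = Σ_a w(a)F̂_a. Since Σ_a w(a) ≤ 1/π_min and νm ≥ 1,

$$|\hat F-F|\le\eta F+\zeta,\qquad W/m\le\zeta .$$

These bounds hold for all π simultaneously, and so under any acquisition. Write g = F(∞). If g ≥ g₀, then F̂(∞) ≥ g₀/2. Conversely, if F̂(∞) ≥ g₀/2, then g ≥ g₀/3.

When g ≥ g₀/3 we have ζ ≤ ηαg. A cell with population p-value u then satisfies, in either sample,

$$\frac{(1-\eta)u-\eta\alpha}{1+2\eta}\le p\le\frac{(1+\eta)u+2\eta\alpha}{1-2\eta}.$$

Since 6η = γ/4, it follows that

$$u\le\alpha\ \Rightarrow\ p\le u+\gamma\alpha/4,\qquad p\le\alpha\ \Rightarrow\ u\le p+\gamma\alpha/4 .$$

Every cell with g_n ≥ g₀ and u_n ≤ (1−γ)α is therefore requested. Every requested cell has g_n ≥ g₀/3 and u_n ≤ (1−γ/2)α, so its p-value on the certifier's sample is at most (1−γ/4)α. Under either rule, its margin is at least

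$$\frac{\gamma\alpha}{8}\cdot m(1-2\eta)\,\frac{g_0}{3}\,\pi_{\min}\ \ge\ \frac{\gamma\alpha m}{27B}.$$

For c ≥ 216, this is at least S under the counter rule. Under the handicap rule it is at least 8 ln(1/ℓ)/γ ≥ ln(1/ℓ)/ln ρ. Lemma 3 completes the proof. □

**Proof of Proposition 1.** Take π_cal uniform on two arms. Arm 0 cells are bad and have score 2, so their p-value is 1. Arm 1 cells are good and have uniform scores on (0,1). For an arm 1 cell the weights in (2) cancel, so its p-value is the same nondecreasing function of its score in every slot.

Choose π₁(1) > 0 small enough that slot 1's stop indicator has entropy at most τ. Let slot 2 load arm 1 if slot 1 was stopped with a score above 1−τ, and arm 0 otherwise. The first case has positive probability: all m records may be good and score above slot 1's cell, which gives p = 1/(m+1) ≤ α.

Slot 2 is good only in that case. Its score is then an independent uniform variable, and every score at most 1−τ is stopped. Its false-stop rate is therefore at least 1−τ. □
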